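# Weak Proxies for Weak Factors: An Efficiency Bound and a Phase Transition for Risk Premia in a Gaussian One-Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong (2023) states that the risk premium of a weak proxy factor can be estimated consistently when the number of assets $N$ grows in proportion to the number of periods $T$. We give an example within that framework in which no estimator is consistent, and we determine what can be achieved instead. For a Gaussian model with one latent factor, independent homoskedastic errors and $N$ proportional to $T$, we obtain the exact local minimax variance when the correlation between the proxy and the latent factor tends to zero. For a latent factor of fixed strength, consistency requires this correlation to dominate $T^{-1/2}$, $T^{-1/3}$ or $T^{-1/4}$, according as the factor is above, at or below the principal components threshold. The bound is attained by weighting pricing errors with a resolvent of the residual covariance matrix. When the error covariance is known only to have eigenvalues in a given interval, we find the location of the threshold and the consistency condition on each side of it.

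## 1 Introduction

The factors used in empirical asset pricing are often noisy proxies for the factors that drive returns. A poor proxy has small betas, which makes inference on its risk premium difficult (Kleibergen, 2009). It also leaves a factor structure in the residuals (Kleibergen and Zhan, 2015). Anatolyev and Mikusheva (2018) handle both problems with a large cross section, assuming that the loadings of the observed and omitted factors are linearly independent. For a proxy these loadings are proportional. Kong (2023) allows for this case and states a consistency theorem for a four-pass estimator, on which a Hansen–Jagannathan (HJ) type specification test is then built.

However, this paper shows that no estimator has the property claimed in that theorem. We then ask how good a proxy must be, and how precisely its premium can be estimated. We work with one latent factor, Gaussian data and $N$ proportional to $T$.

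Our *first result* is a lower bound for homoskedastic errors. It holds in finite samples and for every strength of the latent factor. It is expressed through an information number $\mathcal I$, which is computed from a quadratic equation.

Our *second result* is that the bound is attained, constant included, whenever the proxy correlation tends to zero and $\mathcal I\to\infty$. This covers the critical window around the spectral phase transition. The estimator has one tuning parameter. A version without tuning attains the bound when $\mathcal I$ grows faster than $(\log\log T)^6$.

Our *third result* gives necessary and sufficient conditions for consistency when the error covariance is unknown with bounded eigenvalues, at every fixed factor strength except the threshold itself.

The results show that the omitted factor is informative, because the residual covariance matrix reveals the direction of the betas. The efficient estimator gives the leading residual principal component the largest weight. The four-pass procedure removes the leading components, and HJ weighting discounts directions of high variance.

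The closest efficiency theory concerns many weak instruments. There the concentration parameter must dominate $\sqrt N$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022), and limited information maximum likelihood (LIML) is optimal under rotation invariance with Gaussian errors (Bekker, 1994; Chioda and Jansson, 2009). For a latent factor of fixed strength, that condition corresponds to the rate $T^{-1/4}$, and our estimator has a strictly smaller asymptotic variance than unweighted LIML.

The spectral transition is due to Baik, Ben Arous and Péché (2005), Paul (2007) and Onatski (2012). Bykhovskaya, Gorin and Sodin (2025) give inference on factor strength across it. Lettau and Pelger (2020) use mean returns to recover weak latent factors. Giglio, Xiu and Zhang (2025) allow weak latent factors but estimate a different parameter, the premium of the projection of the proxy on those factors.

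Our quadratic equation is the known fixed-point equation for rank-one matrix estimation with Gaussian priors and side information (see Miolane, 2018). That theory gives limits at fixed parameter values, whereas we need relative accuracy as the solution tends to zero. We obtain it from a dual certificate, a method developed for polynomial estimators by Sohn and Wein (2025) and Fu et al. (2026). Our certificate uses self-avoiding paths, as in Hopkins and Steurer (2017), and applies to all estimators.

Section 2 gives the model and the counterexample. Section 3 states the lower bound, Section 4 constructs estimators that attain it, and Section 5 treats an unknown error covariance. Section 6 concludes, and the appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $x_+$ for $\max(x,0)$. For positive sequences, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. Parameters may depend on $T$, and we suppress this dependence.

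## 2 Models and Problems

### 2.1 Baseline model setting

We use the one-factor Gaussian case of the model in Kong (2023), written for excess returns.

**Assumption 2.1.** We observe $(r_t,g_t)$, $t=1,\dots,T$, where
$$r_t=\beta\{d(\lambda+g_t-\mu_g)+v_t\}+e_t\in\mathbb R^N.\tag{1}$$
The variables $g_t\sim N(\mu_g,1)$, $v_t\sim N(0,1)$ and $e_t\sim N(0,\Omega)$ are independent of each other and over time. Moreover $d>0$, $\beta\ne0$, $\Omega$ is positive definite, and $\phi=\arctan\lambda$ satisfies $|\phi|\le\bar\phi$ for a fixed $\bar\phi\in(0,\pi/2)$.

The latent factor is $f_t=d(g_t-\mu_g)+v_t$, and its correlation with the proxy $g_t$ is $d/\sqrt{1+d^2}$. The proxy has betas $\beta_g=d\beta$ and risk premium $\lambda$, since $\mathbb Er_t=\beta_g\lambda$. The residual covariance matrix is $\Sigma=\Omega+\beta\beta'$. Put
$$c=N/T,\qquad \rho=d^2(1+\lambda^2),\qquad\kappa=T\rho .$$
Thus $\rho\asymp d^2$ measures the quality of the proxy. The number $h>0$ in the next assumption measures the strength of the latent factor.

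**Assumption 2.2.** $\Omega=I_N$ and $\beta\in\mathcal B(h)=\{\beta:\ |\,\|\beta\|^2/h-1|\le N^{-2/5}\}$.

**Assumption 2.3.** $T\to\infty$, $c\to c_0\in(0,\infty)$ and $\rho\to0$.

The sequence $h$ is unrestricted. Strong latent factors have $h\asymp N$, and weak ones have bounded $h$.

### 2.2 Problems with consistency

A large cross section can at best reveal the latent factor. It cannot lengthen the time series that links this factor to its proxy.

**Lemma 2.1.** *Under Assumption 2.1, consider two models that differ only in their premia $\lambda$ and $\lambda'$. The total variation distance between the two laws of the data is at most $\sqrt T\,d\,|\lambda-\lambda'|/2$.*

*Proof:* In both models the data are the same function of $(g_t,e_t,F_t)_{t\le T}$, where $F_t=d(\lambda+g_t-\mu_g)+v_t$. The Kullback–Leibler divergence for these variables is $Td^2(\lambda-\lambda')^2/2$. Apply Pinsker's inequality. ∎

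**Example 2.1.** Take $\beta_i=(-1)^i$, $d=T^{-1/2}$, $\mu_g=0$, $\Omega=\operatorname{diag}(2,1,\dots,1)$ and $\lambda\in\{0,1\}$. Let gross returns be $\iota_N+r_t$, where $\iota_N$ is the vector of ones. The stochastic discount factor $1-\lambda g_t$ prices them exactly.

The scaled loading matrix in Assumption 2.3 of Kong (2023) is $(\iota_N+d\lambda\beta,\ \beta)$, and its Gram matrix divided by $N$ tends to $I_2$. The omitted factor $v_t$ is strong with bounded loadings. The moment and dependence conditions of that paper hold because all shocks are independent and Gaussian.

Theorem 4.1 of Kong (2023) would therefore give an estimator of $\lambda$ with error $O_p(N^{-1/2})$ along both sequences. By Lemma 2.1, every estimator satisfies
$$\max_{\lambda\in\{0,1\}}\mathbb P(|\hat\lambda-\lambda|\ge1/2)\ge1/4 .$$
Hence the theorem fails, and no other estimator can restore it. The size proof for the HJN test in that paper uses the theorem. We make no claim about the size of the test itself.

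## 3 Lower bound for all estimators

Lemma 2.1 treats the latent factor as observed. To account for the cost of recovering it, put
$$\vartheta=\frac h{1+h},\qquad\Delta=\frac{h^2-c}{h(1+h)},$$
and define
$$q=\tfrac12\Big\{\Delta-\rho+\sqrt{(\Delta-\rho)^2+4\vartheta\rho}\Big\},\qquad\mathcal I=T\rho\,q.\tag{2}$$
The number $q$ is the positive root of $x^2-(\Delta-\rho)x-\vartheta\rho$. Rearranging this equation, and evaluating the polynomial at $\Delta$, $\vartheta$ and $\Delta_++\sqrt\rho$, gives
$$cq=h^2(q+\rho)(1-q/\vartheta),\qquad\Delta\le q<\vartheta,\qquad q\le\Delta_++\sqrt\rho.\tag{3}$$
If $F_t$ were observed, the information for $\phi$ would be $T\rho$. The number $q$ is the fraction of it that remains.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, with $N,T\ge2$, $h>0$ and $0<\rho\le1$. Let $[\phi_0-\epsilon,\phi_0+\epsilon]\subset[-\bar\phi,\bar\phi]$. There is a universal constant $C$ such that every estimator $\hat\phi$, even one that knows $h$, $\rho$ and $\mu_g$, satisfies*
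$$\sup_{\beta\in\mathcal B(h),\ |\phi-\phi_0|\le\epsilon}\mathbb E\min\{(\hat\phi-\phi)^2,4\epsilon^2\}\ \ge\ \frac1{\mathcal I+C(1+T/N)+\pi^2/\epsilon^2}-8\epsilon^2e^{-N^{1/5}/8}.$$
*In the supremum, $d=\sqrt\rho\cos\phi$.*

*Proof:* See Appendix A.

**Corollary 3.2.** *Suppose Assumptions 2.1–2.3 hold.*

*(i) If $\mathcal I\not\to\infty$, no estimator of $\lambda$ is consistent uniformly over $\beta\in\mathcal B(h)$ and $|\phi|\le\bar\phi$.*

*(ii) If $\mathcal I\to\infty$, then for fixed $|\phi_0|<\bar\phi$ and $H>0$,*
$$\liminf_T\ \inf_{\hat\phi}\ \sup_{\beta\in\mathcal B(h),\ |\phi-\phi_0|\le H/\sqrt{\mathcal I}}\mathbb E\min\{\mathcal I(\hat\phi-\phi)^2,4H^2\}\ \ge\ \frac1{1+\pi^2/H^2}.$$

*Proof:* Take $\phi_0=0$ and $\epsilon=\bar\phi$ for (i), and $\epsilon=H/\sqrt{\mathcal I}$ for (ii). ∎

Letting $H\to\infty$ gives the variance bound $1/\mathcal I$ for $\phi$, which corresponds to $(1+\lambda^2)^2/\mathcal I$ for $\lambda$. Section 4 attains it. Consistent estimation is therefore possible exactly when $\mathcal I\to\infty$. Table 1 evaluates (2) in the three regimes.

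**Table 1.** Information for fixed $h$ and $c$ as $\rho\to0$, with $\Omega=I_N$.

| Latent factor | $\mathcal I$ is asymptotic to | Consistency is possible if and only if |
|---|---|---|
| $h>\sqrt c$ | $T\rho\,\dfrac{h^2-c}{h(1+h)}$ | $T^{1/2}d\to\infty$ |
| $h=\sqrt c$ | $T\rho^{3/2}\sqrt{\dfrac h{1+h}}$ | $T^{1/3}d\to\infty$ |
| $h<\sqrt c$ | $T\rho^2\,\dfrac{h^2}{c-h^2}$ | $T^{1/4}d\to\infty$ |

The condition in the middle row applies throughout the window $h=\sqrt c+O(T^{-1/3})$. For a strong latent factor $q\to1$, and the condition is $T^{1/2}d\to\infty$.

## 4 Efficient estimation with large N

### 4.1 Resolvent-weighted estimator

**Step (1):** Regress $r_t$ on a constant and $g_t$. Let $\hat\beta_g$ be the slope and $S$ the residual covariance matrix with divisor $T-2$. Let $\bar r$ and $\bar g$ be the sample means, and put $s_g^2=T^{-1}\sum_t(g_t-\bar g)^2$.

**Step (2):** Let $\hat\ell$ be the largest eigenvalue of $S$. For $\delta>0$ form
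$$A_\delta=\{(\hat\ell+\delta)I_N-S\}^{-1}.$$

**Step (3):** With $A=A_\delta$, compute
$$\hat\lambda(A)=\arg\min_\lambda\frac{(\bar r-\lambda\hat\beta_g)'A(\bar r-\lambda\hat\beta_g)}{1+\lambda^2/s_g^2}.\tag{4}$$

Step (3) is a $2\times2$ eigenvalue problem. As $\delta\to\infty$ the estimator becomes unweighted LIML. As $\delta\to0$ it prices only the leading principal component of the residuals. The efficient choice is
$$\delta^*=(1+h)\rho+\frac{(\sqrt c-h)_+^2}h.\tag{5}$$

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold, $\mathcal I\to\infty$ and $\delta\sim\delta^*$. Then, along every sequence of such models,*
$$\frac{\sqrt{\mathcal I}\,\{\hat\lambda(A_\delta)-\lambda\}}{1+\lambda^2}\to_dN(0,1).$$

*Proof:* See Appendix B.3.

Since the theorem holds along every sequence, the maximal risk of this estimator in Corollary 3.2(ii) is at most $1+o(1)$.

For comparison, fix $h$ and let $T\rho^2\to\infty$. Lemma B.1 gives unweighted LIML the asymptotic variance $c/(T\rho^2h^2)$ for $\phi$. The ratio of the efficient variance to this one tends to $(1-h^2/c_0)_+$. The residual covariance thus helps even below the threshold, where $S$ has no outlying eigenvalue.

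### 4.2 Inference without tuning

The value (5) depends on unknown parameters, so we now select $\delta$ from the data. Let $\lambda_{ex}=\lambda+\bar g-\mu_g$ be the ex post premium, and put
$$Z=\sqrt T\,(s_g\hat\beta_g,\ \bar r),\qquad\phi_g=\arctan(\lambda_{ex}/s_g),\qquad\kappa_g=Td^2(s_g^2+\lambda_{ex}^2).$$
Given $g=(g_t)_{t\le T}$, the two columns of $Z$ are independent and Gaussian with covariance $\Sigma$, and
$$\mathbb E(Z\mid g)=\sqrt{\kappa_g}\,\beta\,(\cos\phi_g,\ \sin\phi_g).\tag{6}$$
An orthonormal basis of the residual space yields $T-2$ *residual contrasts*. They are i.i.d. $N(0,\Sigma)$ and independent of $(Z,g)$.

Let $T\ge16$, $k=\lfloor\sqrt T\rfloor$ and $\varepsilon=1/\log\log T$. Keep four contrasts as spares. Use two blocks of $k$ contrasts to form second moment matrices $S_1$ and $S_2$, and compute $S$ and $A_\delta$ from the remaining ones.

To *split* a vector $z$, take an unused spare $y$ and form
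$$z_a=\sqrt\varepsilon\,z+\sqrt{1-\varepsilon}\,y,\qquad z_b=\sqrt{1-\varepsilon}\,z-\sqrt\varepsilon\,y .$$
If $z$ is Gaussian with covariance $\Sigma$, the two parts are independent (see Rasines and Young, 2023). For a trial angle $\phi^\circ$, proceed as follows.

**Step (1):** Put $z_1=Z(\cos\phi^\circ,\sin\phi^\circ)'$ and $z_2=Z(-\sin\phi^\circ,\cos\phi^\circ)'$. Split $z_1$ into $z_a$ and $z_b$.

**Step (2):** Consider the portfolios $w=A_\delta z_b$ with $\delta=\hat\ell e^{j/\log T}$ and integer $|j|\le\log^2T$. Let $\hat w$ maximize $w'z_a/(w'S_1w)^{1/2}$ among them.

**Step (3):** Compute a test statistic and an updated angle,
$$t(\phi^\circ)=\frac{\hat w'z_2}{(\hat w'S_2\hat w)^{1/2}},\qquad\phi^+=\phi^\circ+\arctan\frac{\sqrt\varepsilon\,\hat w'z_2}{\hat w'z_a}.$$

To test $\lambda_{ex}=\lambda^\circ$, take $\phi^\circ=\arctan(\lambda^\circ/s_g)$. As in Kleibergen (2009), the pricing error is tested in a direction that is independent of it.

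To estimate $\lambda$, first split the columns of $Z$ to obtain matrices $Z_a$ and $Z_b$. Run the steps on $Z_a$ with $\phi^\circ=0$. Then run them on $Z_b$, starting from the updated angle and using $S_2$ in Step (2). Set $\tilde\lambda=s_g\tan\phi^+$.

**Theorem 4.2.** *(i) Under Assumption 2.1 alone, for all $N$ and all $T\ge16$, $t(\phi_g)$ has Student's distribution with $k$ degrees of freedom. Inverting the test gives an exact confidence set for $\lambda_{ex}$.*

*(ii) Suppose Assumptions 2.1–2.3 hold and $\mathcal I/(\log\log T)^6\to\infty$. Then for every $M<\infty$,*
$$\limsup_T\mathbb E\min\{\mathcal I(\arctan\tilde\lambda-\phi)^2,M\}\le1 .$$
*If also $\sqrt{\mathcal I}(\lambda-\lambda^\circ)/(1+\lambda^2)\to b\in\mathbb R$, the two-sided test of $\lambda^\circ$ has asymptotic power at least that of the two-sided normal test of the same level based on an $N(b,1)$ statistic.*

*Proof:* See Appendix B.4.

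## 5 Estimation with unknown error covariance

Kong (2023) bounds the eigenvalues of $\Omega$ without assuming homoskedasticity. Part of the latent factor can then be offset by a low error variance in its direction, and this moves the threshold.

**Theorem 5.1.** *Let $N/T\to c_0\in(0,\infty)$, and fix $h>0$ and $0<l<L$. Consider all models satisfying Assumption 2.1 with $\|\beta\|^2=h$, $d\ge d_T>0$ and the eigenvalues of $\Omega$ in $[l,L]$. Put*
$$h_*=L(1+\sqrt{c_0})-l .$$

*(i) If $h>h_*$, a uniformly consistent estimator of $\lambda$ exists if and only if $T^{1/2}d_T\to\infty$.*

*(ii) If $h<h_*$, one exists if and only if $T^{1/4}d_T\to\infty$.*

*Estimator (4) suffices, with $A$ the projection on the leading eigenvector of $S$ in case (i), and $A=I_N$ in case (ii).*

*Proof:* See Appendix C.

## 6 Conclusions

Adding assets does not make the premium of a proxy with correlation of order $T^{-1/2}$ estimable. In the homoskedastic Gaussian one-factor model with $N$ proportional to $T$ and vanishing proxy correlation, the number $\mathcal I$ in (2) determines both when estimation is possible and the smallest asymptotic variance. Resolvent weighting attains that variance below, at and above the spectral threshold. Models with several factors remain open, as do the exact constant and the case $h=h_*$ under an unknown error covariance.

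## A Proofs related to Section 3

We give $\beta$ the prior $\beta=\sigma u$, with $\sigma^2=h/N$ and $u\sim N(0,I_N)$. The main step bounds how well one realization of the omitted factor can be recovered.

**Lemma A.1.** *Let $v_0,\dots,v_{T-1}$, $u_i$ and $e_{ti}$ be independent standard normal variables, and let $\tau\ge0$. Let $Y$ consist of*
$$y_{0i}=\sigma(\tau+v_0)u_i+e_{0i},\qquad y_{ti}=\sigma v_tu_i+e_{ti}\quad(1\le t<T),$$
*for $i\le N$. If $0<\rho\le1$, there are $q_1,q_2\ge0$, not depending on $\tau$, such that $q_1+q_2=q$ and*
$$\mathbb E[\mathbb E(v_1\mid Y)^2]\le q_1+q_2\frac{\tau^2}\kappa+\frac{24(1+1/c)}\kappa .$$

*Proof.* Revealing $v_0$ can only increase the left side. We therefore condition on $\mu=\tau+v_0$ and average over it at the end. We construct a variable $\Psi$ with the same conditional mean given $Y$ as $v_1$. By Jensen's inequality, $\mathbb E\Psi^2$ is then an upper bound.

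*Step (1): sums over paths.* Take the complete bipartite graph on the dates $1,\dots,T-1$ and the $N$ assets. Attach $\xi_x=v_t$ to a date $x=t$, attach $\xi_x=u_i$ to an asset $x=i$, and attach $e_{ti}$ to the edge joining them. Let $\mathcal P_k$ be the set of self-avoiding paths $\gamma=(x_0,\dots,x_k)$ starting at date 1. Write $e_\gamma$ for the product of the edge variables of $\gamma$. Define
$$U_k=\sum_{\gamma\in\mathcal P_k}e_\gamma\xi_{x_k},\qquad
\Xi_k=\sum_{\gamma\in\mathcal P_k}e_\gamma e_{0x_k}\ \ (k\text{ odd}),\qquad\Xi_k=0\ \ (k\text{ even}),$$
$$R_k=\sum_{\gamma\in\mathcal P_k}\ \sum_{y\in\gamma,\ y\text{ adjacent to }x_k}\xi_y\Big(e_{x_ky}e_\gamma-\frac{\partial e_\gamma}{\partial e_{x_ky}}\Big).$$
In particular $U_0=v_1$.

For a smooth compactly supported $f(Y)$, the chain rule gives
$$\frac{\partial f}{\partial\xi_x}=\sigma\sum_{y\text{ adjacent to }x}\xi_y\frac{\partial f}{\partial e_{xy}}+\sigma\mu\,\mathbf 1\{x\text{ is an asset}\}\frac{\partial f}{\partial e_{0x}}.$$
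In each term of $\mathbb E[fU_k]$, integrate by parts in $\xi_{x_k}$, use this identity, and integrate by parts in the error variables. Neighbors $y\notin\gamma$ extend the path, and neighbors $y\in\gamma$ produce $R_k$. Hence
$$\mathbb E\{U_k-\sigma(U_{k+1}+R_k+\mu\Xi_k)\mid Y\}=0.\tag{7}$$

*Step (2): orthogonality.* Every summand above is a product of Hermite polynomials in independent standard normal variables. Its edges form one of three types of graph:

- In $U_k$ they form a simple path with $k$ edges.
- In $\Xi_k$ they form such a path followed by an edge to date 0.
- In $R_k$ there are $k+1$ edges, containing either a doubled edge or one cycle.

So all the $U_k$, $\Xi_k$ and $R_k$ are mutually orthogonal, and $\mathbb EU_k^2$ and $\mathbb E\Xi_k^2$ are at most $|\mathcal P_k|$.

In $R_k$, each path allows $\lceil k/2\rceil$ choices of $y$. A doubled-edge summand has second moment 2 and determines $(\gamma,y)$. A cycle summand has second moment 1 and arises from two pairs $(\gamma,y)$, one for each direction around the cycle. Therefore $\mathbb ER_k^2=2\lceil k/2\rceil|\mathcal P_k|\le(k+1)|\mathcal P_k|$.

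Counting at most $N$ or $T$ choices at each step gives $\sigma^{2k}|\mathcal P_k|\le W_k$, where
$$W_{2j}=(h^2/c)^j,\qquad W_{2j+1}=h\,(h^2/c)^j .$$

*Step (3): the certificate.* For numbers $b_k$ with $b_{-1}=1$, put
$$\Psi=\sum_{k\ge0}\sigma^k\{(b_{k-1}-b_k)U_k+\sigma b_k(R_k+\mu\Xi_k)\}.$$
The sum is finite. The difference $v_1-\Psi$ is the linear combination of the variables in (7) with coefficients $b_k\sigma^k$, so it has conditional mean zero. Step (2) and $\mathbb E\mu^2=\tau^2+1$ give
$$\mathbb E\Psi^2\le\sum_kW_k(b_{k-1}-b_k)^2+\sigma^2\tau^2\sum_{k\text{ odd}}W_kb_k^2+\sigma^2\sum_k(k+2)W_kb_k^2.\tag{8}$$

Let $\theta=1-q/\vartheta=1-q-q/h\in(0,1)$, and choose $b_{2j-1}=\theta^j$ and $b_{2j}=(1-q)\theta^j$. By (3),
$$\chi:=\frac{h^2\theta^2}c=\frac{\theta q}{q+\rho}<1 .$$
The successive differences of the $b_k$ are $q\theta^j$ and $(q/h)\theta^j$. The first two terms of (8) thus equal $q_1$ and $q_2\tau^2/\kappa$, where
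$$q_1=\frac{q(1-\theta)}{1-\chi},\qquad q_2=\frac{\rho\chi}{1-\chi}.$$
Since $q\theta=\chi(q+\rho)$, we have $q_1+q_2=q$.

Because $\theta\le1-q$, the last term of (8) is at most
$$\frac{h(1+h)(1-q)^2}N\sum_{j\ge0}(2j+3)\chi^j\le\frac{3h(1+h)(1-q)^2}{N(1-\chi)^2}.$$
Here $1-\chi\ge\max\{q,\rho/(q+\rho)\}\ge\sqrt\rho/2$. Also $h(1+h)(1-q)^2\le(1+\sqrt c)^2$. This is immediate for $h\le\sqrt c$, and otherwise follows from $1-q\le1-\Delta=(h+c)/\{h(1+h)\}$. The last term is therefore at most $12(1+\sqrt c)^2/(N\rho)\le24(1+1/c)/\kappa$. ∎

**Proof of Theorem 3.1.** Take $\mu_g=0$. Then $r_t=\beta(a_t+v_t)+e_t$ with $a_t=\sqrt\rho\,(g_t\cos\phi+\sin\phi)$. Let $\dot a=\partial a/\partial\phi$. The score for $\phi$ based on $(g,\beta,a+v,r)$ is $\dot a'v$. So the score based on the data, with $\beta$ integrated out, is $\dot a'\mathbb E(v\mid r,g)$.

Given $g$, rotate the time axis so that $a=(\|a\|,0,\dots,0)'$ and $\dot a=(\alpha_0,\alpha_1,0,\dots,0)'$. The rotated returns follow Lemma A.1 with $\tau=\|a\|$, and the score is
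$$\alpha_0\mathbb E(v_0\mid Y)+\alpha_1\mathbb E(v_1\mid Y).$$
Changing the sign of row 1 preserves the law of $Y$, fixes the first term and changes the sign of the second. The two terms are thus uncorrelated, and the Fisher information satisfies
$$J(\phi)\le\mathbb E\frac{(a'\dot a)^2}{\|a\|^2}+\mathbb E\Big[\|\dot a\|^2\Big\{q_1+q_2\frac{\|a\|^2}\kappa+\frac{24(1+1/c)}\kappa\Big\}\Big].$$

In the original coordinates the pairs $(a_t,\dot a_t)$ are i.i.d. They satisfy $\mathbb Ea_t^2=\mathbb E\dot a_t^2=\rho$ and $\mathbb Ea_t\dot a_t=0$, with fourth moments at most $3\rho^2$. The second expectation is therefore at most $\kappa q+3\rho+24(1+1/c)$.

The event $\|a\|^2\ge\kappa/2$ contributes at most $6\rho$ to the first expectation. Its complement has probability at most $e^{-T/24}$, by Chernoff's bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. By Cauchy–Schwarz it contributes at most $\sqrt3\,Te^{-T/48}$. Hence
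$$J(\phi)\le\mathcal I+C(1+T/N).$$

Give $\phi$ the density $\epsilon^{-1}\cos^2\{\pi(\phi-\phi_0)/(2\epsilon)\}$ on the interval. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of any estimator below by $\{\sup_\phi J(\phi)+\pi^2/\epsilon^2\}^{-1}$. Apply it to the projection of $\hat\phi$ on the interval, whose squared error is at most $\min\{(\hat\phi-\phi)^2,4\epsilon^2\}$. Finally, the chi-squared tail bound gives $\mathbb P\{\beta\notin\mathcal B(h)\}\le2e^{-N^{1/5}/8}$. ∎

## B Proofs related to Section 4

We use freely that convergence in probability may be checked along subsequences on which the relevant deterministic quantities have limits.

### B.1 General weights

**Lemma B.1.** *Suppose Assumption 2.1 holds and $T\to\infty$. Let $A$ be a positive semidefinite function of the residual contrasts, scaled so that $\beta'A\beta=1$. Put*
$$\nu=\kappa\,\beta'A\Sigma A\beta+\operatorname{tr}(A\Sigma A\Sigma),\qquad\hat\phi=\arctan\{\hat\lambda(A)/s_g\}.$$

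*(i) If $\nu=o_p(\kappa^2)$, then $\hat\lambda(A)-\lambda\to_p0$.*

*(ii) If also $\|\Sigma^{1/2}A\Sigma^{1/2}\|^2=o_p(\nu)$, then $\kappa\nu^{-1/2}(\hat\phi-\phi_g)\to_dN(0,1)$. Moreover, if $z$ is $N(\sqrt{\kappa'}\beta,\Sigma)$ given $(A,\kappa')$ and $\kappa'/\kappa\to_p1$, then*
$$\beta'Az=\sqrt\kappa\,(1+o_p(1)),\qquad z'A\Sigma Az=\nu\,(1+o_p(1)).\tag{9}$$

*Proof.* The vector $(\cos\hat\phi,\sin\hat\phi)'$ is the leading eigenvector of $Z'AZ$. Define $z_1,z_2$ as in Section 4.2 with $\phi^\circ=\phi_g$. Given $(g,A)$ they are independent with laws $N(\sqrt{\kappa_g}\beta,\Sigma)$ and $N(0,\Sigma)$. Also $\kappa_g/\kappa\to_p1$, and
$$\tan2(\hat\phi-\phi_g)=\frac{2z_1'Az_2}{z_1'Az_1-z_2'Az_2}.$$
The denominator has conditional mean $\kappa_g$ and variance $4\nu(1+o_p(1))$, so it equals $\kappa(1+o_p(1))$. When it is positive, the leading eigenvector makes an angle below $\pi/4$ with the direction $\phi_g$. Given also $z_1$, the variable $z_1'Az_2$ is $N(0,z_1'A\Sigma Az_1)$, and this variance has conditional mean $\nu(1+o_p(1))$. This proves (i).

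The conditional variance of $z'A\Sigma Az$ is at most $4\|\Sigma^{1/2}A\Sigma^{1/2}\|^2$ times its mean. That of $\beta'Az$ is at most $\nu/\kappa$. This gives (9), and (ii) follows. ∎

**Lemma B.2.** *Suppose Assumption 2.3 holds and $\mathcal I\to\infty$. Multiplying $h$ and $c$ by factors $1+O(T^{-2/5})$ multiplies $q$ and $\delta^*$ by factors $1+o(1)$.*

*Proof.* If $h^2/c$ stays away from 1, then $\Delta$ stays away from 0. So $\Delta-\rho$, $\vartheta$ and $\delta^*$ change by factors $1+o(1)$, and hence so does $q$.

If $h^2/c\to1$, then $\Delta$ and $\log\vartheta$ change by $O(T^{-2/5})$. From (2), $\partial\log q/\partial\log\vartheta\in[0,1]$ and
$$\Big(\frac{\partial\log q}{\partial\Delta}\Big)^{-1}=\sqrt{(\Delta-\rho)^2+4\vartheta\rho}\ \gtrsim\ \max(q,\sqrt\rho)\ \ge\ (\mathcal I/T)^{1/3}.$$
This settles $q$. The term $(\sqrt c-h)_+$ changes by $O(T^{-2/5})$, and does so only if $h\le\sqrt c+O(T^{-2/5})$. In that case (3) gives $q\le\sqrt\rho+O(T^{-2/5})$, so $\sqrt\rho\gtrsim T^{-1/3}$ by the display. The change is thus $o(\sqrt{\delta^*})$. ∎

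### B.2 The resolvent near the spectral edge

Let $X$ be an $n\times p$ standard Gaussian matrix, and let $y\sim N(0,I_n)$ be independent of it. In this subsection $c=p/n\to c_0\in(0,\infty)$. Define
$$W=XX'/n,\qquad G=(zI-W)^{-1},\qquad\tilde G=(zI-X'X/n)^{-1},$$
$$m_n(z)=\operatorname{tr}G/n,\qquad\gamma_n(z)=y'Gy/n .$$
Put $\zeta(x)=(1+x)(1+c/x)$ and $\zeta_+=\zeta(\sqrt c)$. The Marchenko–Pastur counterpart of $m_n$ is $m(z)=1/(1+x)$, where $z=\zeta(x)$ and $|x|>\sqrt c$. By Johnstone (2001, Theorem 1.1),
$$\|W\|=\zeta_++O_p(n^{-2/3}).\tag{10}$$

We need an approximation without logarithmic losses. Its proof follows the loop equation approach of Bourgade, Mody and Pain (2022).

**Lemma B.3.** *Let $\eta>0$ be bounded with $n\eta^{3/2}\to\infty$, and fix $\epsilon\in(0,1)$. Uniformly over $z\in[\zeta_++\epsilon\eta,\ \zeta_++\eta/\epsilon]$,*
$$\gamma_n-m=o_p(\eta^{1/2}),\qquad\gamma_n'-m'=o_p(\eta^{-1/2}),\qquad m_n'-m'=o_p(\eta^{-1/2}).$$

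*Proof.* First let $z=\zeta_++\eta\omega$, with $\omega$ fixed and $\operatorname{Im}\omega>0$. Constants may depend on $\omega$. Put $\Gamma=\|G\|_F^2=n|\operatorname{Im}m_n|/\operatorname{Im}z$.

For a smooth field $F$ that is square integrable together with its derivative, the second-order Stein formula (Bellec and Zhang, 2021) implies
$$\mathbb E|\operatorname{tr}(X'F)-\operatorname{div}F|^2\le\mathbb E\|F\|_F^2+\mathbb E\|DF\|_F^2 .$$
Take $F=GX$. Its derivative in direction $E$ is $zGE\tilde G+GXE'GX/n$, so
$$\operatorname{tr}(X'F)-\operatorname{div}F=-n^2P(m_n)-\operatorname{tr}(G^2W),\qquad P(s)=zs^2-(z+1-c)s+1 .$$
Since $z$ is bounded, each of $\|F\|_F$, $\|DF\|_F$ and $|\operatorname{tr}(G^2W)|$ is at most $C(n+\Gamma)$. Consequently
$$\|P(m_n)\|_{L^2}\le C\Big\{\frac1n+\frac{\|\operatorname{Im}m_n\|_{L^2}}{n\eta}\Big\}.\tag{11}$$

The roots of $P$ are $m=1/(1+x)$ and $\tilde m=1/(1+c/x)$. From $(x-\sqrt c)^2=x\eta\omega$ we get $-\operatorname{Im}m\asymp\operatorname{Im}\tilde m\asymp\sqrt\eta$. As $\operatorname{Im}m_n<0$, it follows that $|P(m_n)|\gtrsim\sqrt\eta\,|m_n-m|$. Insert this and $|\operatorname{Im}m_n|\le C\sqrt\eta+|m_n-m|$ in (11). Because $n\eta^{3/2}\to\infty$, we obtain
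$$\|m_n-m\|_{L^2}\le C/(n\eta)=o(\sqrt\eta).$$
Further, $\mathbb E|\gamma_n-m_n|^2=2\,\mathbb E\Gamma/n^2=O(1/(n\sqrt\eta))=o(\eta)$.

Now let $\omega$ range over a closed rectangle in the open right half-plane, and put $z_0=\zeta_++\eta(1+i)$. Each of $f=m,m_n,\gamma_n$ is the integral of $(z-s)^{-1}$ against a positive measure. By (10), with probability tending to one, $|z-s|\gtrsim|z_0-s|$ on the three supports. Hence, uniformly on the rectangle,
$$|f'(z)|\le C|\operatorname{Im}f(z_0)|/\eta=O_p(\eta^{-1/2}).$$
As functions of $\omega$, $(m_n-m)/\sqrt\eta$ and $(\gamma_n-m)/\sqrt\eta$ thus have Lipschitz constants $O_p(1)$. They tend to zero in probability at every nonreal point, and therefore uniformly. Cauchy's formula gives the statements about derivatives. ∎

### B.3 Proof of Theorem 4.1

**Lemma B.4.** *Suppose Assumptions 2.1–2.3 hold and $\mathcal I\to\infty$. Let $S$ be the second moment matrix of $n=T-O(\sqrt T)$ residual contrasts, and let $\delta$ be a function of $S$ with $\delta/\delta^*\to_p1$. For $A=A_\delta/(\beta'A_\delta\beta)$,*
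$$\nu=(\kappa/q)(1+o_p(1)),\qquad\|\Sigma^{1/2}A\Sigma^{1/2}\|^2=o_p(\kappa/q).$$

*Proof.* By Lemma B.2 we may take $h=\|\beta\|^2$ and $c=(N-1)/n$. Since $\Sigma=I_N+\beta\beta'$,
$$\nu=\kappa+1+(\kappa+2)\|A\beta\|^2+\|A\|_F^2,\qquad\|\Sigma^{1/2}A\Sigma^{1/2}\|\le\|A\|+1 .$$
As $\kappa\ge\mathcal I\to\infty$, it suffices to prove
$$1+\|A\beta\|^2+\|A\|_F^2/\kappa=\frac{1+o_p(1)}q,\qquad\|A\|^2=o_p(\kappa/q).\tag{12}$$
Rotate $\beta$ to the first coordinate axis. The $n\times N$ matrix of contrasts becomes $(\sqrt{1+h}\,y,\ X)$, with $y$ and $X$ as in Appendix B.2 and $p=N-1$.

*Case (1): $h\to0$.* Here $q\sim h^2\rho/c$ and $\delta^*\to\infty$, while $\|S\|=O_p(1)$. So $\|hA-I_N\|\to_p0$. The sum in (12) is $\{c/(\rho h^2)\}(1+o_p(1))$. Also $\|A\|^2=O_p(h^{-2})$ and $\kappa/q\sim N/h^2$, so (12) holds.

*Case (2): $h\to\infty$.* Here $q\to1$ and $\delta^*\sim h\rho$. We have $\|S-\beta\beta'\|=o_p(h)$, and the second eigenvalue of $S$ is $O_p(1)$ by interlacing. Thus $\delta A_\delta$ has one eigenvalue equal to 1, with eigenvector asymptotically parallel to $\beta$, and its other eigenvalues are uniformly $O_p(\rho)$. Hence $\|A\|=O_p(1/h)$, $\|A\beta\|^2=O_p(1/h)$ and $\|A\|_F^2=O_p((1+N\rho^2)/h^2)$. This gives (12).

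*Case (3): $h\to h_0\in(0,\infty)$.* For real $z>\|W\|$, the Schur complement of the lower right block of $zI-S$ is
$$\psi_n(z)=z\{1-(1+h)\gamma_n(z)\}.$$
It has the sign of $z-\hat\ell$. Block inversion at $\hat z=\hat\ell+\delta$ gives
$$hA=\psi_n(\hat z)\operatorname{diag}(0,\tilde G)+\xi\xi',\qquad\xi=\binom1{\sqrt{1+h}\,\tilde GX'y/n},\qquad\|\xi\|^2=\psi_n'(\hat z).\tag{13}$$
Replacing $\gamma_n$ and $m_n$ by $m$ turns $\psi_n$, $\psi_n'$ and $\|\tilde G\|_F^2/n=-m_n'+(c-1)/z^2$ into
$$\psi=\Big(1+\frac cx\Big)(x-h),\qquad\psi'=\frac{x^2+ch}{x^2-c},\qquad\Upsilon=\frac{cx^2}{(x+c)^2(x^2-c)},$$
where $z=\zeta(x)$. The derivative $\psi'$ is positive and decreasing in $z$.

*The target point.* Let $x^*=h(1+\rho/q)$ and $z^*=\zeta(x^*)$. By (3),
$$\frac c{hx^*}=1-\frac q\vartheta.\tag{14}$$
This shows that $x^*>\sqrt c$ and that $z^*-\zeta(h)=(x^*-h)\{1-c/(hx^*)\}=(1+h)\rho$. With $\ell=\zeta(\max\{h,\sqrt c\})$ we obtain
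$$z^*=\ell+\delta^*=\zeta_++\eta,\qquad\eta=(1+h)\rho+\frac{(h-\sqrt c)^2}h .$$
We have $\rho\le\eta$, and $q\lesssim\sqrt\eta$ by (3). So $n\eta^{3/2}\gtrsim\mathcal I\to\infty$, and Lemma B.3 applies. On its intervals $\psi'\asymp\Upsilon\asymp\eta^{-1/2}$, and uniformly
$$\psi_n=\psi+o_p(\sqrt\eta),\qquad\psi_n'/\psi'\to_p1,\qquad\|\tilde G\|_F^2/(n\Upsilon)\to_p1.\tag{15}$$

*Location of $\hat z$.* Fix $\epsilon>0$. Since $\psi(\ell)\ge0$, we have $\psi(\ell+\epsilon\eta)\gtrsim\sqrt\eta$. So $\hat\ell<\ell+\epsilon\eta$ with probability tending to one.

If $\ell-\zeta_+>2\epsilon\eta$, then $\psi(\ell)=0$ and $-\psi(\ell-\epsilon\eta)\gtrsim\sqrt\eta$, so likewise $\hat\ell>\ell-\epsilon\eta$. Otherwise (10) gives $\hat\ell\ge\|W\|\ge\ell-3\epsilon\eta$ with probability tending to one. Therefore $\hat\ell=\ell+o_p(\eta)$ and $\hat z=z^*+o_p(\eta)$.

Next we show that $\psi_n(\hat z)/\psi(z^*)\to_p1$. If $\delta^*\gtrsim\eta$, then $\psi(z^*)\ge\delta^*\psi'(z^*)\gtrsim\sqrt\eta$, and (15) suffices. If $\delta^*/\eta\to0$, then $\psi(\ell)=0$, and $\psi_n(\hat\ell)=0$ with probability tending to one. By the mean value theorem, both $\psi_n(\hat z)$ and $\psi(z^*)$ then equal $\delta^*\psi'(z^*)(1+o_p(1))$.

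*The variance.* At $x=x^*$ we have $x-h=h\rho/q$, and so
$$1+\frac{\psi'}h+\frac{\psi^2\Upsilon}{\rho h^2}=\frac{x^2/\vartheta+c\rho/q^2}{x^2-c}=\frac1q.\tag{16}$$
The last equality is equivalent to $c(1+\rho/q)=x^2(1-q/\vartheta)$. Both sides of this equal $cx/h$ by (14).

By (13),
$$\|A\beta\|^2=\psi_n'/h,\qquad\big|h\|A\|_F-\psi_n\|\tilde G\|_F\big|\le\psi_n',\qquad h\|A\|\le\psi_n\|\tilde G\|+\psi_n' .$$
Equation (16) gives $\psi_n'=O_p(1/q)=o_p(\sqrt{\kappa/q})$. The first part of (12) now follows from (15), (16) and $n/\kappa\sim1/\rho$. The second part follows from $\|\tilde G\|^2/\|\tilde G\|_F^2=O_p(1/(n\eta^{3/2}))=o_p(1)$. ∎

Lemmas B.1 and B.4 give $\sqrt{\mathcal I}(\hat\phi-\phi_g)\to_dN(0,1)$. Both $s_g-1$ and $\lambda_{ex}-\lambda$ are $O_p(T^{-1/2})$, while $\mathcal I\le T\rho=o(T)$. The delta method completes the proof of Theorem 4.1. ∎

### B.4 Proof of Theorem 4.2

(i) Given $g$, and at $\phi^\circ=\phi_g$, we have $z_2\sim N(0,\Sigma)$. The variables $z_2$, $\hat w$ and $S_2$ are independent. Conditioning on $\hat w$ gives Student's distribution.

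(ii) The ratio $\hat\ell/(1+h)$ is bounded away from zero and infinity in probability. Also $\rho\le\delta^*/(1+h)\le\rho+c/h$, and both $T\rho$ and $Th$ are eventually at least $\mathcal I$. So the grid contains a point $\delta$, depending on the data only through $S$, with $\delta/\delta^*\to_p1$. Let $A$ be the corresponding matrix in Lemma B.4.

Consider one run on a matrix that satisfies (6) with $\kappa'$ in place of $\kappa_g$. Put $\theta=\phi_g-\phi^\circ$. Scale each candidate so that $w'\Sigma w=1$, and let $s(w)=\sqrt{\kappa'}\,w'\beta$.

The $O(\log^2T)$ candidates are independent of the covariance block used in Step (2) and of the noise in $z_a$. Union bounds show that, uniformly over them, the denominator in Step (2) tends to 1 in probability and
$$w'z_a/\sqrt\varepsilon=s(w)\cos\theta+O_p(1/\varepsilon).$$
Also $\hat w'z_2=s(\hat w)\sin\theta+\mathcal N$, where $\mathcal N$ is standard normal given $(\hat w,\theta,\kappa')$. Suppose that $\cos\theta$ is bounded away from zero and $\varepsilon\max_ws(w)\to_p\infty$. Then $s(\hat w)=(1+o_p(1))\max_ws(w)$ and
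$$\tan(\phi^+-\phi^\circ)-\tan\theta=\frac{\mathcal N+o_p(1)+O_p(|\theta|/\varepsilon)}{s(\hat w)\cos\theta}.\tag{17}$$

In the first estimation run, $\kappa'=\varepsilon\kappa_g$ and $\theta=\phi_g$. By Lemma B.4,
$$\beta'Az_b=\sqrt{(1-\varepsilon)\kappa'}\cos\theta+O_p(q^{-1/2}),\qquad z_b'A\Sigma Az_b=O_p(\kappa/q).$$
So $\max_ws(w)$ is at least of order $\varepsilon\sqrt{\mathcal I}$ in probability. By (17), the updated angle has error $O_p(\varepsilon^{-2}\mathcal I^{-1/2})$. This is $o_p(\varepsilon)$ because $\varepsilon^6\mathcal I\to\infty$.

In the second run, $\kappa'/\kappa\to_p1$ and $\theta=o_p(\varepsilon)$. Conditioning on the first run and using (9) gives $s(\hat w)\ge\sqrt{\mathcal I}(1-o_p(1))$. By (17),
$$\sqrt{\mathcal I}\,|\phi^+-\phi_g|\le|\mathcal N|+o_p(1).$$
As in Appendix B.3, the errors in $s_g$ and $\lambda_{ex}$ are negligible. This proves the risk bound.

For the test, $\kappa'=\kappa_g$ and $\sqrt{\mathcal I}\,\theta\to_pb$, so the same lower bound on $s(\hat w)$ holds. Given $(g,\hat w)$, the statistic is noncentral Student with $k\to\infty$ degrees of freedom and noncentrality $s(\hat w)\sin\theta$. The absolute value of the noncentrality is at least $|b|-o_p(1)$. ∎

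## C Proofs related to Section 5

**Proof of Theorem 5.1.**

*Necessity in (i).* Suppose $Td_T^2$ is bounded along a subsequence. Apply Lemma 2.1 with $d=d_T$ and two fixed, sufficiently close premia.

*Necessity in (ii).* Since $h<h_*$, there is $h'\in(0,\sqrt{c_0})$ with $0<h-Lh'<L-l$. Take a homoskedastic model with parameters $(\tilde\beta,\tilde d,\lambda)$ and $\tilde\beta\in\mathcal B(h')$, and put $u=\tilde\beta/\|\tilde\beta\|$. After its returns are multiplied by $\sqrt L$, its data have the same law as in the model with premium $\lambda$ and
$$\beta=\sqrt h\,u,\qquad\Omega=LI_N-(h-L\|\tilde\beta\|^2)uu',\qquad d=\tilde d\,\|\tilde\beta\|\sqrt{L/h}.$$
Let $\tilde d^2(1+\lambda^2)=Kd_T^2$ for a large constant $K$. For large $T$ the second model belongs to the class in the theorem. If $Td_T^4$ is bounded along a subsequence, so is the information (2) of the first model. Corollary 3.2(i) then applies.

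*Sufficiency in (ii).* For $A=I_N/h$ we have $\nu/\kappa^2=O(1/\kappa+N/\kappa^2)\to0$. Lemma B.1(i) applies along every sequence in the class.

*Sufficiency in (i).* Let $\hat u$ be the leading unit eigenvector of $S$, and let $n=T-2$. We show that, along any sequence in the class, $|\hat u'\beta|$ is bounded away from zero in probability. Then $A=\hat u\hat u'/(\hat u'\beta)^2$ has $\nu=O_p(\kappa)$, and Lemma B.1(i) finishes the proof.

Pass to a subsequence on which the spectral distribution of $\Omega$ converges to a law $Q$. Put
$$\Phi(s)=s+c_0\int\frac{st}{s-t}\,dQ(t).$$
For $s>L(1+\sqrt{c_0})$ we have $\Phi'(s)\ge1-c_0L^2/(s-L)^2>0$. Choose $L(1+\sqrt{c_0})<s_1<s_2<l+h$.

Let $\Lambda$ be positive definite of order $N$ or $N-1$, with $\|\Lambda\|\le L$ and limiting spectral distribution $Q$. Let $X$ be standard Gaussian with $n$ rows, and let $\xi_1\in\mathbb R^n$ and $\xi_2$ be independent standard Gaussian vectors. The Sudakov–Fernique and Cauchy–Schwarz inequalities give
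$$\mathbb E\|X\Lambda^{1/2}\|\le\mathbb E\max_{\|a\|=1}\big\{\|\xi_1\|\,\|\Lambda^{1/2}a\|+\xi_2'\Lambda^{1/2}a\big\}\le\big[s_1\{n+\operatorname{tr}\Lambda(s_1I-\Lambda)^{-1}\}\big]^{1/2}.$$
By Gaussian concentration,
$$\|X\Lambda X'/n\|\le\Phi(s_1)+o_p(1).\tag{18}$$
The spectral distribution of $X\Lambda X'/n$ converges (Silverstein and Bai, 1995). For $s>L$ with $\Phi'(s)>0$, the point $\Phi(s)$ lies outside the support of the limit, and the limit integrates $t\mapsto\{\Phi(s)-t\}^{-1}$ to $1/s$ (Silverstein and Choi, 1995). Together with (18), this gives, for an independent $y\sim N(0,I_n)$,
$$n^{-1}y'\{\Phi(s_2)I-X\Lambda X'/n\}^{-1}y\to_p1/s_2 .$$

The largest eigenvalue $\sigma_1$ of $\Sigma$ is at least $l+h>s_2$. By interlacing, its other eigenvalues form a matrix $\Lambda$ of the kind just considered. In the eigenbasis of $\Sigma$, the Schur complement in $\Phi(s_2)I-S$ is therefore $\Phi(s_2)\{1-\sigma_1/s_2+o_p(1)\}$. It is negative with probability tending to one, and then $\hat\ell>\Phi(s_2)$.

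The matrix of contrasts can also be written as $v\beta'+X\Omega^{1/2}$ with $v\sim N(0,I_n)$. Applying it to $\hat u$ and using (18) with $\Lambda=\Omega$ gives
$$\sqrt{\hat\ell}\le|\hat u'\beta|+\sqrt{\Phi(s_1)}+o_p(1).$$
Hence $|\hat u'\beta|\ge\sqrt{\Phi(s_2)}-\sqrt{\Phi(s_1)}-o_p(1)$, and the constant on the right is positive. ∎
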